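# A Worst-Case Study of the Slow Late Phase of Adam under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast initial convergence of RMSprop and Adam has been explained through the sign gradient (signGD) flow, which reaches the minimum in finite time under the Polyak–Łojasiewicz (PL) condition. We determine how much of this guarantee survives when the algorithms keep their memory, that is, when $\beta_2=1-a\eta$, $\beta_1=1-b\eta$ and the learning rate $\eta$ tends to $0$. For the resulting full-batch flows with $\epsilon=0$, RMSprop still converges super-linearly, but Adam need not even converge linearly. Its worst-case loss on $L$-smooth PL functions is of order $t^{-2}$ if $a<2b$, is of order $(\log t)^{-2}$ if $a=2b$, and does not tend to zero if $a>2b$. In the first two cases, the upper and lower bounds match up to factors that depend only on $a/b$.

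The slow phase also occurs for discrete Adam with $a<2b$, $\beta_1$ close to $1$ and $\epsilon$ below a small multiple of $L\eta$. There the worst-case long-run gradient norm is of order $L\eta\,(d+d^{2/3}(1-\beta_1)^{-2/3})$. All the lower bounds require dimension $d\ge4$ and a condition number above a constant. They use nonconvex functions with unbounded sets of minimizers.

## 1 Introduction

RMSprop (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) divide each coordinate of the update by a running estimate of the size of its gradient. Ma, Wu and E (2021) observed that their loss curves begin with a fast, sometimes super-linear, descent, and offered a partial explanation. When the learning rate vanishes with the momentum factors fixed, both algorithms approach a regularized signGD flow. Under the PL condition (Polyak, 1963), the signGD flow stops in a finite time that does not involve the smoothness constant. The same paper considers a second limit, in which the memory is retained, and organizes its experiments on Adam by the parameters $a,b$ of that limit. We ask how far the PL guarantee extends to this second limit.

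Existing results suggest at least a linear rate. The heavy-ball flow converges exponentially on smooth PL functions (Apidopoulos et al., 2022). Barakat and Bianchi (2021) obtain exponential convergence of the Adam flow at Łojasiewicz exponent $1/2$, assuming a fixed $\epsilon>0$, $a\le4b$, coercivity and a nondegeneracy condition. Chakrabarti and Baranwal (2024) prove a linear rate for discrete Adam under PL, with $\epsilon>0$ and a sufficiently small learning rate and momentum. Linear rates are also known near nondegenerate minima (Dereich et al., 2025) and on a class containing the logistic loss (Vaswani et al., 2026). These results do not give the worst-case PL rate when $\epsilon$ is negligible, which is the regime of the signGD explanation.

The known negative results do not give it either. The oracle lower bound of Yue et al. (2023) is compatible with linear convergence. The counterexamples of Reddi et al. (2018) change the objective from step to step. The cycles on quadratics (Bock and Weiß, 2019; Loh et al., 2026) are effects of a positive learning rate. The closest construction to ours is that of Toint (2023), a one-dimensional $L$-smooth function on which the gradient along the Adam iterates stays of order $L\eta$. This obstruction also vanishes with $\eta$. We find one that remains in continuous time, and show that it is the worst possible.

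**Contributions.** Let $\mu$ be the PL constant and $\Delta$ the initial loss. The flows below have $\epsilon=0$. The lower bounds assume $d\ge4$ and $L/\mu$ above a constant, and all constants may depend on $a/b$.

1. The RMSprop flow satisfies $f(x(t))\le\Delta e^{-\mu t^2/\Delta}$ for every $a$. Memory in the second moment alone preserves super-linear convergence.

2. For $a<2b$, the Adam flow reaches loss $\delta$ within a time of order
$$\sqrt{\Delta/\mu}+\frac{dL^2}{b^2\mu^{3/2}\sqrt\delta}.$$
The first term is the signGD time. A single function attains the second term for all small $\delta$. For $a=2b$ the sharp rate is $(\log t)^{-2}$, and for $a>2b$ the loss can stay bounded away from zero.

3. For discrete Adam with $a<2b$, momentum factor at least $\max\{0.9,a/(2b)\}$ and $\epsilon\le cL\eta$, the slow phase persists down to a plateau. We determine the worst-case height of the plateau. In fixed dimension it is of order $L^2\eta^2\mu^{-1}(1-\beta_1)^{-4/3}$.

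Following Ma, Wu and E, we write $\alpha=\beta_2$ and $\beta=\beta_1$. Squares, roots and quotients of vectors act coordinate-wise, with $0/0=0$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a/b$ unless we say otherwise.

## 2 Preliminaries

### 2.1 Objective functions and the algorithm

Let $\mathcal F(d,L,\mu)$ be the set of functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient such that
$$\min f=0,\qquad \|\nabla f(x)\|^2\ge\mu f(x)\quad\text{for all }x.$$
Put $\kappa=L/\mu$. Smoothness gives $\|\nabla f\|^2\le2Lf$, so we may assume $\kappa\ge1/2$.

With $g_k=\nabla f(x_k)$ and $m_0=v_0=0$, full-batch Adam is
$$
\begin{aligned}
v_{k+1}&=\alpha v_k+(1-\alpha)g_k^2,\qquad m_{k+1}=\beta m_k+(1-\beta)g_k,\\
x_{k+1}&=x_k-\eta\,\frac{\hat m_{k+1}}{\sqrt{\hat v_{k+1}}+\epsilon},
\end{aligned}\tag{1}
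$$
where $\hat m_k=m_k/(1-\beta^k)$ and $\hat v_k=v_k/(1-\alpha^k)$. We define $a,b>0$ by $\alpha=1-a\eta$ and $\beta=1-b\eta$.

### 2.2 The flows with memory

We use the flows of Ma, Wu and E with $\epsilon=0$ and $m(0)=v(0)=0$. Write $g(t)=\nabla f(x(t))$.

- **RMSprop flow:**
$$\dot v=a(g^2-v),\qquad\dot x=-g/\sqrt v.\tag{2}$$

- **Adam flow:**
$$\dot v=a(g^2-v),\qquad\dot m=b(g-m),\qquad\dot x=-\hat m/\sqrt{\hat v},\tag{3}$$
where $\hat m=m/(1-e^{-bt})$ and $\hat v=v/(1-e^{-at})$.

A solution is a locally absolutely continuous curve satisfying the equations almost everywhere. Our upper bounds hold for every solution. If no partial derivative of $f$ vanishes at $x_0$, then (3) has at most one solution. Indeed, $\hat v$ is then bounded below on bounded time intervals, so $\dot x(t)$ is a locally Lipschitz function of the past path in the supremum norm, and Gronwall's inequality applies.

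Replacing $x(t)$ by $b\,x(t/b)$ and $f$ by $(b^2/\mu)f(\cdot/b)$ reduces (3) to
$$b=\mu=1,\qquad L=\kappa,\tag{4}$$
with $a$ replaced by $a/b$. In these units, set
$$\sigma(t)=\begin{cases}1,&a<2,\\ \sqrt{1+t},&a=2,\\ 1+t,&a>2,\end{cases}\qquad D_j=\frac{\hat m_j^2}{\sqrt{\hat v_j}},\qquad E_j=\frac{1-e^{-t}}2D_j.$$
Let $D=\sum_jD_j$ and $E=f(x)+\sum_jE_j$. The function $E$ is the Lyapunov function of Barakat and Bianchi (2021). The next lemma records its properties at $\epsilon=0$, together with the standard bound on Adam's speed.

**Lemma 1.** *Assume (4). For any continuous input $g$ in (3), wherever $v_j>0$,*
$$\dot E_j+g_j\dot x_j=-\rho_jD_j,\qquad \rho_j=1-\frac{e^{-t}}2+\frac{a(1-e^{-t})}{4(1-e^{-at})}\Big(\frac{g_j^2}{\hat v_j}-1\Big).\tag{5}$$
*If $a\le2$, then $\rho_j\ge1/4$ and $\|\dot x(t)\|_\infty\lesssim\sigma(t)$. If in addition $g=\nabla f(x)$, then $E$ is continuous, $E(0)=f(x_0)$, and*
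$$E(t_2)+\frac14\int_{t_1}^{t_2}D\,dt\le E(t_1)\qquad(t_1\le t_2).\tag{6}$$

*Proof.* Identity (5) follows by differentiation, using
$$\frac{d\hat m}{dt}=\frac{g-\hat m}{1-e^{-t}},\qquad\frac{d\hat v}{dt}=\frac{a(g^2-\hat v)}{1-e^{-at}}.\tag{7}$$
Since $a/(1-e^{-at})$ increases with $a$, for $a\le2$ we have
$$\rho_j\ge1-\frac{e^{-t}}2-\frac1{2(1+e^{-t})}\ge\frac14.$$
The Cauchy–Schwarz inequality gives
$$\dot x_j^2\le\frac{1-e^{-at}}{a(1-e^{-t})^2}\int_0^te^{(a-2)s}ds\lesssim\sigma(t)^2.$$
Finally, $v_j$ vanishes only on an initial interval, possibly $\{0\}$, and $m_j$ vanishes there too. Thus $E_j=|m_j\dot x_j|/2$ is continuous at the end of that interval. Integrating (5) gives (6). ∎

## 3 RMSprop and signGD: Fast convergence survives memory

Ma, Wu and E show that the signGD flow stops by time $2\sqrt{\Delta/\mu}$. The RMSprop flow works on the same time scale, however long its memory is.

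**Proposition 2.** *Let $f\in\mathcal F(d,L,\mu)$ and $f(x_0)=\Delta>0$. For every $a>0$, every solution of (2) satisfies*
$$f(x(t))\le\Delta\exp(-\mu t^2/\Delta).$$

*Proof.* Let $V=\sum_j\sqrt{v_j}$. Then
$$-\frac{d}{dt}f(x)=\sum_j\frac{g_j^2}{\sqrt{v_j}}=V+\frac2a\dot V,$$
so $\int_0^tV\le\Delta$. By Cauchy–Schwarz, the same derivative satisfies $-\frac d{dt}f(x)\ge\|g\|_1^2/V\ge\mu f(x)/V$. As long as the loss is positive, it follows that
$$\log\frac{\Delta}{f(x(t))}\ge\mu\int_0^t\frac{ds}{V}\ge\frac{\mu t^2}{\int_0^tV\,ds}\ge\frac{\mu t^2}\Delta.\qquad∎$$

An energy of the form $f+cV$ is also used by Loh et al. (2026) for discrete RMSprop on quadratics.

## 4 Adam: Worst-case rates for different ratios of a and b

The usual way to analyze a normalized method with momentum is to bound the lag between $m$ and the gradient (see, e.g., Cutkosky and Mehta, 2020). For $a<2b$ the lag is $O(L\sqrt d/b)$. The PL condition makes the gradient larger than this only while the loss is at least of order $\Delta_*$, where we define
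$$\Delta_*=\frac{dL^2}{b^2\mu},\qquad T(\delta)=\frac{dL^2}{b^2\mu^{3/2}\sqrt\delta}.$$
Below this level there are three regimes.

**Proposition 3 (Lower bounds).** *Let $a,b>0$, $d\ge4$ and $\kappa\ge C$. There are $f\in\mathcal F(d,L,\mu)$ and $x_0$ for which (3) has a unique solution, and for all $t\ge0$,*
$$f(x(t))\asymp\Delta_*\Big(1+\frac{I(bt)}{\kappa\sqrt d}\Big)^{-2},\qquad I(s)=\begin{cases}s,&a<2b,\\ \log(1+s),&a=2b,\\ 0,&a>2b.\end{cases}$$

**Proposition 4 (Upper bounds).** *Let $f\in\mathcal F(d,L,\mu)$, and let $x$ solve (3) with $f(x_0)\le\Delta$.*

1. *If $a<2b$ and $\delta>0$, then $f(x(t))\le\delta$ for all $t\ge C\big(\sqrt{\Delta/\mu}+T(\delta)\big)$.*
2. *If $a=2b$, then $\limsup_{t\to\infty}(\log t)^2f(x(t))\le C\kappa^2d\,\Delta_*$.*

The proofs are in Appendices B and C. Together they show that, for $d\ge4$ and $\kappa\ge C$, the worst-case loss at large times is of order
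$$\frac{d^2L^4}{b^4\mu^3\,t^2}\quad(a<2b),\qquad\qquad\frac{d^2L^4}{b^2\mu^3(\log t)^2}\quad(a=2b).$$
The term $\sqrt{\Delta/\mu}$ in part 1 is also necessary when $\delta\le\Delta/4$, by the speed bound of Lemma 1 applied to $f=\mu x_1^2/4$. When $b\to\infty$ with $a/b<2$ fixed, $T(\delta)$ vanishes and we recover the signGD time up to a constant.

### 4.1 The mechanism

The following heuristic explains the exponent for $a<2b$. The proofs do not rely on it.

Give $d-2$ coordinates a tiny gradient of constant sign. Adam moves them at a speed of order one, although this hardly changes the loss. We use them as a clock. As the clock advances, the gradient in the other two coordinates, of length $G$, rotates. Smoothness allows an angular velocity $\omega\approx L\sqrt d/G$, so smaller gradients can rotate faster.

Momentum averages a rotating gradient down to length $bG/\omega$. This is the familiar weak response of an inertial particle to a rapidly oscillating force (Landau and Lifshitz, 1976, §30). By (5), the energy then decreases at the rate
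$$\frac{(bG/\omega)^2}{G}\approx\frac{b^2G^3}{dL^2}.$$
With $G^2\approx\mu f$, this gives $f\propto t^{-2}$. For $a\ge2b$, an exponentially decaying clock gradient makes the clock accelerate, and the descent is slower still.

The main difficulty is to make the PL inequality hold everywhere, and not just along the trajectory. Appendix A does this by tilting the rotating gradient into a fourth direction outside a thin tube.

### 4.2 The discrete algorithm

The slow phase is also present for positive $\eta$ and $\epsilon$. Define
$$\Gamma=L\eta\Big(d+\frac{d^{2/3}}{(1-\beta)^{2/3}}\Big).$$

**Proposition 5.** *Consider (1) with $a<2b$, $\max\{0.9,\,a/(2b)\}\le\beta<1$ and $0\le\epsilon\le cL\eta$.*

1. *For every $f\in\mathcal F(d,L,\mu)$ and every $x_0$,*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\|\nabla f(x_k)\|\le C\Gamma,\qquad\text{and hence}\qquad\liminf_{k\to\infty}f(x_k)\le C\,\Gamma^2/\mu.$$

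*Assume further that $d\ge4$ and $\kappa\ge C$.*

2. *There are $f\in\mathcal F(d,L,\mu)$ and $x_0$ such that $f(x_k)\asymp\Gamma^2/\mu$ and $\|\nabla f(x_k)\|\gtrsim\Gamma$ for all $k\ge0$.*
3. *If $\Gamma^2/\mu\le\delta\le\Delta_*$, there are $f\in\mathcal F(d,L,\mu)$ and $x_0$ such that $f(x_k)\asymp\delta$ whenever $k\eta\le c\,T(\delta)$.*

The proof is in Appendix D. The gradient bound in part 1 does not use the PL inequality. In fixed dimension, Toint's example gives the gradient level $L\eta$, and the lag estimate stops at $L\eta/(1-\beta)$. The correct exponent of $1/(1-\beta)$ is $2/3$, strictly between the two.

The momentum term in $\Gamma$ dominates when $d\le(1-\beta)^{-2}$. The range of $\delta$ in part 3 is empty for larger $d$. For fixed $a,b,d$, it expands to $(0,\Delta_*]$ as $\eta\to0$.

## 5 Discussion

For the RMSprop flow, the signGD time scale is valid at every accuracy, up to a logarithmic factor. For the Adam flow with $a<2b$, it is valid down to the level $\Delta_*$, and in the worst case no further. Neither momentum nor coordinate-wise normalization destroys linear convergence by itself. The slow phase comes from their combination.

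Ma, Wu and E ask whether one should fix $(\alpha,\beta)$ or $(a,b)$ when lowering the learning rate. Under its hypotheses, Proposition 5 gives a worst-case comparison of constant-rate runs. The loss plateau scales as $\eta^2$ with $(\alpha,\beta)$ fixed, but only as $\eta^{2/3}$ with $(a,b)$ fixed.

Our examples are worst cases and are not models of neural network training. They depend on the hyper-parameters, they are nonconvex, and their trajectories drift along an unbounded set of minimizers. We do not claim that these trajectories are stable under perturbation. We have not determined the sharp rates for convex or coercive PL functions, or for $d\le3$. For the discrete algorithm, the plateau is determined from both sides, but the duration of the slow phase is bounded only from below.

## Appendix A. A PL function through a prescribed curve

Both lower bounds first prescribe the gradients and then build the objective. Let $n=d-2\ge2$, and identify the first two coordinates with $\mathbb C$. A dot between complex numbers denotes the Euclidean inner product.

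**Lemma 6.** *Let $K,B\ge1$, and let $J$ be $[0,\infty)$ or a compact interval. Let $r,R:J\to(0,\infty)$, $\theta:J\to\mathbb R$ and $\zeta:J\to\mathbb C$ have locally Lipschitz first derivatives. Suppose that, almost everywhere,*
$$
\begin{gathered}
B^{-1}\le R/r\le B,\qquad |r'|,|R'|,|\zeta'|\le B,\\
|r''|,|R''|,|\zeta''|,|\theta'|\le BK/r,\qquad|\theta''|\le BK^2/r^2.
\end{gathered}\tag{8}
$$
*Then there are a constant $C_B\ge1$, depending only on $B$, and a function $F$ with $C_BF\in\mathcal F(d,C_B^2K,1)$ such that, at each point $(\zeta(y),y/\sqrt n,\dots,y/\sqrt n)$ with $y\in J$,*
$$F=R^2/2,\qquad\partial_1F+\mathrm i\,\partial_2F=re^{\mathrm i\theta},\qquad\partial_3F=\dots=\partial_dF.$$

*Proof.* In this proof, constants depend only on $B$.

We first extend the data to $\mathbb R$. Beyond an endpoint $y_0$, extend $\theta$ linearly, and extend each $\phi\in\{r,R,\zeta\}$ by
$$\phi(y_0)+\phi'(y_0)\,\ell\sin\frac{y-y_0}{\ell},\qquad\ell=\frac{r(y_0)}{2B^2}.$$
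This changes $r$ and $R$ by at most half their values at $y_0$. So (8) persists with a larger $B$.

Use the orthonormal coordinates
$$z=x_1+\mathrm ix_2,\qquad w=\frac{x_3-x_4}{\sqrt2},\qquad y=\frac{x_3+\dots+x_d}{\sqrt n}.$$
The function $F$ will depend only on these. Put $\xi=(z-\zeta(y),w)\in\mathbb R^3$ and $A=r/R$. We call the set $\|\xi\|<r/K$ the tube.

Choose smooth even functions $\chi,\chi_1:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The function $\chi_1$ equals $1$ on $[-1,1]$, has compact support, and satisfies $(1+|s|)|\chi_1'(s)|\le1/(2B^2)$. Such a $\chi_1$ exists because $\int^\infty ds/(1+s)$ diverges. Define
$$
\begin{gathered}
\varphi=\frac\pi2\chi\Big(\frac{K\|\xi\|}r\Big),\qquad\mathbf e=(e^{\mathrm i\theta}\sin\varphi,\ \cos\varphi),\qquad h_0=R+A\,\mathbf e\cdot\xi,\\
h=w+\chi_1(w/r)(h_0-w),\qquad F=h^2/2.
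\end{gathered}
$$
At $\xi=0$ we have $h=R$ and $\nabla_\xi F=(re^{\mathrm i\theta},0)$, which gives the stated values. Since $h=w$ for $|w|\ge Cr$, the function $h$ changes sign, and $\min F=0$.

*The PL inequality.* Outside the tube, $h_0=R+Aw$. With $s=w/r$,
$$\partial_wh=1+(A-1)\chi_1(s)+\chi_1'(s)\big(R/r+(A-1)s\big)\ge\frac1B-\frac1{2B}.$$
Inside the tube, $h=h_0$. For $\xi\ne0$, write $\hat\xi=\xi/\|\xi\|$, and let $\mathbf q$ be $\|\xi\|$ times the radial derivative of $\mathbf e$. Then $\mathbf q\perp\mathbf e$, $\|\mathbf q\|\le C$, and
$$\nabla_\xi h=A\,\mathbf p,\qquad\mathbf p=\mathbf e+(\mathbf q\cdot\hat\xi)\hat\xi.$$
Projecting $\mathbf p$ orthogonally to $\hat\xi$ shows that the sine of the angle between $\mathbf e$ and $\hat\xi$ is at most $\|\mathbf p\|$. Since $\mathbf q\perp\mathbf e$, this gives $|\mathbf q\cdot\hat\xi|\le C\|\mathbf p\|$. Hence $1=\|\mathbf e\|\le(1+C)\|\mathbf p\|$. So $\|\nabla h\|\gtrsim1$ everywhere, and $\|\nabla F\|^2=h^2\|\nabla h\|^2\gtrsim F$.

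*Smoothness.* By (8), the following bounds hold up to constants.

| Function | Region | Size | First derivatives | Second derivatives |
|---|---|---|---|---|
| $A$ | everywhere | $1$ | $1/r$ | $K/r^2$ |
| $\xi$ | tube | $r/K$ | $1$ | $K/r$ |
| $\mathbf e$ | tube | $1$ | $K/r$ | $K^2/r^2$ |
| $\chi_1(w/r)$ | everywhere | $1$ | $1/r$ | $K/r^2$ |
| $R+(A-1)w$ | $\lvert w\rvert\le Cr$ | $r$ | $1$ | $K/r$ |

On $|w|\le Cr$, the product rule gives $|h|\lesssim r$, $\|\nabla h\|\lesssim1$ and $\|\nabla^2h\|\lesssim K/r$. Elsewhere $h=w$. Thus $\nabla F$ is locally Lipschitz, and $\nabla^2F=\nabla h\nabla h^{\top}+h\nabla^2h$ has norm $\lesssim K$ almost everywhere. Choose $C_B$ so that $\nabla F$ is $C_BK$-Lipschitz and $\|\nabla F\|^2\ge F/C_B$. ∎

In each application we verify (8), for all sufficiently large $K$, with $B$ depending only on $a/b$. We then take
$$K=\kappa/C_B^2,\qquad f=C_BF\in\mathcal F(d,\kappa,1).\tag{9}$$
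This is where the assumption $\kappa\ge C$ enters. We write $M=K\sqrt n\asymp\kappa\sqrt d$.

## Appendix B. Proof of Proposition 3

We work in the units (4).

**The prescribed gradients.** Define
$$r(t)=\frac{M}{1+M^{-1}\int_0^t\sigma^{-2}},\qquad\omega=\frac{M\sigma}r,\qquad\theta(t)=\frac\pi4+\int_0^t\omega.$$
Then $\omega$ increases from $\omega(0)=1$, and $M/(1+t)\le r\le M$. Using $\int_0^t\sigma^{-2}\ge t\sigma(t)^{-2}$, we also get
$$\dot r=-\omega^{-2},\qquad\frac{|\dot r|}r\le\frac1{1+t},\qquad\frac{\dot\omega}\omega\le\frac2{1+t}.\tag{10}$$
In particular, for $s\le t$,
$$r(s)\le(1+t-s)\,r(t),\qquad\omega(t)\le(1+t-s)^2\omega(s).\tag{11}$$

Let $\lambda=a/4$ if $a<2$, and $\lambda=1$ otherwise. Prescribe
$$g_z:=g_1+\mathrm ig_2=re^{\mathrm i\theta},\qquad g_3=\dots=g_d=-e^{-\lambda t}/n.$$
Let $x(t)$ be the curve from $x(0)=0$ that (3) produces with this input, and put $z=x_1+\mathrm ix_2$.

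**The clock.** For $j\ge3$, direct integration gives the following.

- $-n\hat m_j\asymp e^{-\lambda t}$ if $a<2$, and $-n\hat m_j\asymp(1+t)e^{-t}$ if $a\ge2$.
- $n^2\hat v_j\asymp e^{-2\lambda t}$ if $a\ne2$, and $n^2\hat v_j\asymp(1+t)e^{-2t}$ if $a=2$.

Both functions are smooth at $t=0$, and by (7) their logarithmic derivatives are bounded. The common speed $S=\dot x_j$ therefore satisfies
$$S\asymp\sigma,\qquad|\dot S|\lesssim S.\tag{12}$$

**The rotating coordinates.** Let $m_z=m_1+\mathrm im_2$ and $P=r/(1+\mathrm i\omega)$. Integration by parts gives
$$m_z(t)=P(t)e^{\mathrm i\theta(t)}-e^{-t}P(0)e^{\mathrm i\theta(0)}-\int_0^te^{-(t-s)}\dot P(s)e^{\mathrm i\theta(s)}ds.$$
By (10), $|\dot P|\le3r/(\omega(1+t))$. By (11), the last two terms are then $O\big(r/(\omega(1+t))\big)$. For $t\le1$ we have directly $|\hat m_z|\lesssim r\asymp r/\omega$. Hence, for an absolute constant $t_0$,
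$$|\hat m_z|\lesssim r/\omega\quad(t\ge0),\qquad|\hat m_z|\asymp r/\omega\quad(t\ge t_0).\tag{13}$$

Next, we claim that
$$\hat v_1\asymp\hat v_2\asymp r^2.\tag{14}$$
The upper bound follows from (11). For $t\ge1$, the angle advances by at least $1$ on $[t-1,t]$, and its speed varies by a factor of at most $4$. So both $\cos^2\theta$ and $\sin^2\theta$ have integral $\gtrsim1$ there. For $t\le1$, it suffices that both are bounded below on $[0,1/8]$. This proves (14).

By (7), $|d\hat m_z/dt|\lesssim r$ and $|d\hat v_j/dt|\lesssim r^2$ for $j=1,2$. For $t\le1$, this uses $|g_z-\hat m_z|\lesssim rt$ and $|g_j^2-\hat v_j|\lesssim r^2t$. It follows that
$$|\dot z|\lesssim1/\omega,\qquad|\ddot z|\lesssim1.\tag{15}$$

**The loss along the curve.** Define
$$\Phi(t)=r(\infty)^2-\lim_{t'\to\infty}\int_t^{t'}g\cdot\dot x\,ds.$$
We show that the limit exists, and that $\Phi\asymp r^2$ when $M$ is large.

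The clock contributes $\int_t^\infty e^{-\lambda s}S\,ds$. This is nonnegative and $\lesssim(1+t)^{-2}\le r^2/M^2$.

For $j=1,2$, (14) gives $|\rho_j|\lesssim1$. By (13) and (14),
$$E_1+E_2\le D_1+D_2\lesssim r/\omega^2=-r\dot r\le r^2/M.$$
The function $r/\omega^2$ is integrable and tends to $0$. By (5), the first two coordinates therefore contribute
$$-(E_1+E_2)(t)+\int_t^\infty(\rho_1D_1+\rho_2D_2)\,ds.$$

If $a\le2$, then $r(\infty)=0$ and $\rho_j\ge1/4$. Also $D_1+D_2\asymp-r\dot r$ after time $t_0$, and $r(t+t_0)\asymp r(t)$. So the integral is $\asymp r(t)^2$, and it dominates the other terms for large $M$.

If $a>2$, then $r\asymp M$ and $\omega\ge1+t$. Hence $\Phi=r(\infty)^2+O(M)\asymp r^2$ for large $M$.

**The objective.** By (12) and (15),
$$|\dot\Phi|\lesssim r,\qquad|\ddot\Phi|\lesssim r\omega|\dot z|+r|\ddot z|+(1+t)e^{-\lambda t}\lesssim r.$$
So $R=\sqrt{2\Phi}$ satisfies $R\asymp r$, $|\dot R|\lesssim1$ and $|\ddot R|\lesssim1+1/r$. By (10), we also have $|\dot r|,|\ddot r|\lesssim1$ and $|\ddot\theta|\lesssim\omega$.

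Regard $r,R,\theta$ and $\zeta=z$ as functions of $y=\sqrt n\int_0^tS$, which ranges over $[0,\infty)$. By (12), every function $\phi$ of $t$ satisfies
$$|\phi'|\lesssim\frac{|\dot\phi|}{\sqrt n\,\sigma},\qquad|\phi''|\lesssim\frac{|\dot\phi|+|\ddot\phi|}{n\sigma^2}.$$
Since $\omega/(\sqrt n\,\sigma)=K/r$ and $1/\sqrt n\le K/r$, all the conditions (8) hold.

Lemma 6 gives $F$ with $F(x(t))=\Phi(t)$ and with the prescribed first two partial derivatives along the curve. The other partial derivatives are equal to each other. Differentiating $F(x(t))=\Phi(t)$ shows that they equal $-e^{-\lambda t}/n$. Thus $x$ solves (3) for $F$.

The flow is unchanged when the objective is multiplied by a positive constant, so $x$ also solves (3) for the function $f$ in (9). No partial derivative vanishes at $x(0)$, so this solution is unique. Finally, $f(x(t))\asymp r(t)^2$, which is the assertion in the units (4). ∎

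## Appendix C. Proof of Proposition 4

We work in the units (4), with $a\le2$. The main step shows that no trajectory dissipates energy much more slowly than the example.

**Lemma 7.** *Let $1\le t_1<t_2$, $\tau=t_2-t_1$ and $G=\sqrt{E(t_1)}>0$. Let $\Lambda=C_0\kappa\sqrt d\,\sigma(t_2)$, with $C_0$ chosen by Lemma 1 so that $g$ is $\Lambda$-Lipschitz on $[0,t_2]$. There is a constant $C_1$ such that, if*
$$E(t_2)\ge G^2/2\qquad\text{and}\qquad\tau\ge C_1\sqrt\kappa\,(1+\Lambda/G),$$
*then*
$$E(t_1)-E(t_2)\gtrsim\frac{\tau G^3}{(\Lambda+G)^2}.$$

*Proof.* Write $\langle\cdot\rangle$ for the average over $[t_1,t_2]$, and set
$$\psi(s)=\frac{s^2}{\Lambda+s},\qquad H=\langle\psi(\|g\|)\rangle,\qquad X=H+\sqrt{\Lambda H}.$$
The inequality $s\le\psi(s)+\sqrt{\Lambda\psi(s)}$ gives the first bound below. Considering $H\ge\Lambda$ and $H<\Lambda$ separately gives the second:
$$\langle\|g\|\rangle\le X,\qquad\psi(X)\le4H.\tag{16}$$

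*The gradient is large on average.* By (6), $\int_{t_1}^{t_2}\sum_jE_j\le G^2$. So $\sum_jE_j\le G^2/4$ outside a set of measure at most $4$. Outside that set, $\|g\|\ge\sqrt f\ge G/2$. For large $C_1$ we have $\tau\ge8$. Hence
$$X\ge G/4,\qquad\psi(G)\le64H.\tag{17}$$

*The momentum cannot be too small.* Let $\nu=g/(\Lambda+\|g\|)$. This is a $\Lambda^{-1}$-Lipschitz function of $g$, so $\|\nu\|\le1$ and $\|\dot\nu\|\le1$. Therefore
$$\frac d{dt}(\nu\cdot m)\ge\psi(\|g\|)-2\|m\|.$$
The Lipschitz bound on $g$ gives $\|m\|\le\|g\|+\Lambda$. Thus $|\nu\cdot m|\le\|g\|\le\sqrt{2\kappa}\,G$ on $[t_1,t_2]$. Averaging yields $H\le2\langle\|m\|\rangle+3\psi(G)/C_1$. For large $C_1$, (17) then gives
$$H\lesssim\langle\|m\|\rangle.\tag{18}$$

*The denominator cannot be too large.* Let $q=(\sum_jv_j)^{1/2}$, so that
$$q(t)^2=a\int_0^te^{-as}\|g(t-s)\|^2ds.$$
The Lipschitz bound gives $q\lesssim\|g\|+\Lambda$. If $\|g(t)\|\ge\Lambda$, this implies $q(t)\lesssim\psi(\|g(t)\|)$. Otherwise $\|g(t-s)\|\le\Lambda(1+s)$, and so
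$$q(t)^2\le e^{-a(t-t_1)}q(t_1)^2+a\Lambda\int_0^{t-t_1}e^{-as}(2+s)\,\psi(\|g(t-s)\|)\,ds.$$
Take square roots and average, using Jensen's inequality and Fubini's theorem. We obtain
$$\langle q\rangle\lesssim H+\sqrt{\Lambda H}+\frac{\sqrt\kappa\,G+\Lambda}\tau\lesssim X+G\lesssim X.\tag{19}$$

For $t\ge1$ we have $\|m\|^2\lesssim Dq$. By (16), (18), (19) and Cauchy–Schwarz,
$$\psi(X)^2\lesssim\langle\|m\|\rangle^2\lesssim\langle D\rangle X.$$
The function $\psi(X)^2/X=X^3/(\Lambda+X)^2$ is increasing, and $X\ge G/4$. So $\langle D\rangle\gtrsim G^3/(\Lambda+G)^2$, and (6) completes the proof. ∎

**The case $a<2$.** Here $\Lambda\asymp\kappa\sqrt d\gtrsim\sqrt\kappa$. By Lemma 7, after time $1$ the energy falls from $G^2$ to $G^2/2$ within a time
$$\lesssim\sqrt\kappa\Big(1+\frac\Lambda G\Big)+\frac{(\Lambda+G)^2}G\lesssim G+\frac{\Lambda^2}G.$$
Since $f(x(t))\le E(t)\le\Delta$, we may assume $\delta<\Delta$. Sum the bound over the levels $G^2=2^{-l}E(1)>\delta$, $l\ge0$. Both sums are geometric, so $E\le\delta$ after a time $\lesssim1+\sqrt\Delta+\Lambda^2/\sqrt\delta$. The first term is absorbed because $1\lesssim\Lambda\le\sqrt\Delta+\Lambda^2/\sqrt\delta$. As $E$ is nonincreasing, this proves part 1.

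**The case $a=2$.** We may assume that $E$ never vanishes. Put $U_l=E(2^l)^{-1/2}$, a nondecreasing sequence. Consider the interval $[2^l,2^{l+1}]$, on which $\Lambda\asymp\kappa\sqrt d\,2^{l/2}$. For large $l$ we have $G\le\Lambda$. Either one of the two hypotheses of Lemma 7 fails, or its conclusion holds. Accordingly,
$$U_{l+1}\ge\sqrt2\,U_l,\qquad\text{or}\qquad U_l\gtrsim\frac{2^{l/2}}{\kappa^{3/2}\sqrt d},\qquad\text{or}\qquad U_{l+1}-U_l\ge c':=\frac c{\kappa^2d}.$$
It follows that $U_l\to\infty$, and then that $U_{l+1}\ge\min\{U_l+c',\,c'(l+1)\}$ for all large $l$. Hence $\liminf_lU_l/l\ge c'$. By monotonicity of $E$, $\limsup_t(\log t)^2E(t)\lesssim\kappa^4d^2$. This is part 2. ∎

## Appendix D. Proof of Proposition 5

Replace $x$ by $x/\eta$, $f$ by $f(\eta\,\cdot)/(\mu\eta^2)$ and $\epsilon$ by $\epsilon/(\mu\eta)$. Then $\eta=\mu=1$, $L=\kappa$ and $\epsilon\le c\kappa$. In these units $b=1-\beta\le0.1$ and $a=1-\alpha$. The hypotheses give $\alpha-\beta^2\asymp b$.

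### D.1 The upper bound

Write the update as $x_{k+1}=x_k-m_{k+1}/p_{k+1}$, where $p_k=(1-\beta^k)(\sqrt{\hat v_k}+\epsilon)$. By Cauchy–Schwarz, in each coordinate,
$$\frac{\hat m_k^2}{\hat v_k}\le\frac{\sum_{l<k}\alpha^l\ \sum_{l<k}(\beta^2/\alpha)^l}{(\sum_{l<k}\beta^l)^2}\lesssim1,$$
since all three sums are $\asymp\min(k,1/b)$. Thus $\|x_{k+1}-x_k\|\lesssim\sqrt d$, and $\|g_{k+1}-g_k\|\le b\Lambda$ with $\Lambda=C\kappa\sqrt d/b$.

Let $D_k=\sum_jm_{k,j}^2/p_{k,j}$. Since $\sqrt\alpha>\beta$, we have $p_{k+1}\ge\beta p_k$ for all large $k$. For such $k$, the identity $bg_k=m_{k+1}-\beta m_k$ gives
$$b\,g_k\cdot\frac{m_{k+1}}{p_{k+1}}\ge D_{k+1}-\frac{\sqrt\beta}2(D_k+D_{k+1})\ge\frac b2D_{k+1}+\frac{\sqrt\beta}2(D_{k+1}-D_k).$$
Insert this in the descent inequality
$$f(x_{k+1})\le f(x_k)-g_k\cdot\frac{m_{k+1}}{p_{k+1}}+C\kappa d$$
and sum. With $\langle\cdot\rangle$ now denoting the average over $k<N$, we obtain
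$$\langle D\rangle\le C\kappa d+o(1).$$
The same sum shows that $f(x_N)$ grows at most linearly in $N$. Since $\|g_k\|^2\le2\kappa f(x_k)$, it follows that $\|m_N\|=o(N)$.

Define $\psi,H,X,\nu_k,q_k$ as in Lemma 7, so that (16) holds. With $\nu_{-1}=\nu_0$,
$$b\,\psi(\|g_k\|)=(\nu_k\cdot m_{k+1}-\nu_{k-1}\cdot m_k)+(\nu_{k-1}-\beta\nu_k)\cdot m_k.$$
Since $\|\nu_{k-1}-\beta\nu_k\|\le2b$, summation gives $H\le2\langle\|m\|\rangle+o(1)$.

Next, $\|g_{k-l}\|\le\|g_k\|+bl\Lambda$. If $\|g_k\|\ge\Lambda$, then $q_{k+1}\lesssim\psi(\|g_k\|)$. Otherwise,
$$q_{k+1}^2\le a\Lambda\sum_{l\le k}\alpha^l(2+bl)\,\psi(\|g_{k-l}\|).$$
Hence $\langle q\rangle\lesssim X$. Also $\|m_k\|^2\lesssim D_k(q_k+\epsilon)$. Combining these estimates,
$$\psi(X)^2\lesssim(\kappa d+o(1))(X+\epsilon)+o(1).$$
We may assume $X\ge\Gamma\ge\epsilon$. For large $N$ we then have $X^3/(\Lambda+X)^2\lesssim\kappa d$, so
$$\langle\|g\|\rangle\le X\lesssim\kappa d+(\kappa d\Lambda^2)^{1/3}\asymp\Gamma.$$
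The bound on the loss follows from the PL inequality. This proves part 1.

### D.2 The lower bounds

We construct $F$ for an arbitrary offset $\epsilon'\in[0,K]$, with constants uniform in $\epsilon'$. Adam on $f=C_BF$ with offset $\epsilon$ coincides with Adam on $F$ with offset $\epsilon'=\epsilon/C_B$. By (9), we have $\epsilon'\le K$ when $\epsilon\le\kappa/C_B$, which fixes the constant $c$ in the hypothesis on $\epsilon$.

**The prescribed gradients.** Suppose first that $n\le b^{-2}$. Choose a constant $r$ with
$$Kn^{2/3}b^{-2/3}\le r\le M/b,\tag{20}$$
and put
$$\omega=M/r,\qquad W=rb^2/\omega^2,\qquad\theta(t)=\pi/4+\omega t.$$
Then $b\le\omega\le b^{2/3}<1/4$ and $Kn\le W\le r$. At the lower end of (20), $W=Kn$.

At step $k$, prescribe the gradient $re^{\mathrm i\theta(k)}$ in the first two coordinates and $-W/n$ in each of the others. Starting from $x_0=0$, each clock coordinate advances by the constant
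$$S=\frac{W/n}{W/n+\epsilon'}\in[\tfrac12,1].$$
Below, $g_k$, $\hat m_k$ and $\hat v_k$ refer to the first two coordinates only. We write their update as $z_{k+1}=z_k-u_k$.

**The updates.** Both components of $\hat v_{k+1}$ are $\asymp r^2$. To see this, note that the last $\ell=\min(k+1,\lceil1/b\rceil)$ gradients each have weight $\asymp1/\ell$ in $\hat v_{k+1}$. If $\ell\omega\ge1/2$, the mean of $e^{2\mathrm i\theta}$ over these steps has modulus $|\sin\ell\omega|/(\ell\sin\omega)\le0.98$. If $\ell\omega<1/2$, then $\ell=k+1$ and all the angles lie in $[\pi/4,\pi/4+1/2]$. In both cases the means of $\cos^2\theta$ and $\sin^2\theta$ are bounded below.

Let
$$w_k=\frac b{1-\beta^{k+1}}\le b+\frac1{k+1},\qquad s_k=\min\Big\{1,\ \frac1\omega\Big(b+\frac1{k+1}\Big)\Big\}.$$
Summing geometric series gives
$$\hat m_{k+1}=w_k\frac{g_{k+1}-\beta^{k+1}g_0}{e^{\mathrm i\omega}-\beta}=O(rs_k),\qquad\hat v_{k+1,j}=\frac{r^2}2+O(r^2s_k).$$
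Therefore $u_k=\hat m_{k+1}/(r/\sqrt2+\epsilon')+O(s_k^2)$, and $|u_k|\lesssim1$.

For $k\ge1$ we have $\hat m_{k+1}-\hat m_k=w_k(g_k-\hat m_k)=O(r\omega)$, because $|g_k-\hat m_k|\le r\min(2,k\omega)$. In the same way, $\hat v_{k+1}-\hat v_k=O(r^2\omega)$. Hence
$$|u_{k+1}-u_k|\lesssim\omega.\tag{21}$$

**The descent per step.** The first-order decrease of the loss at step $k$ is $P_k=g_k\cdot u_k+WS$. We claim that $P_k=P_k^{(1)}+P_k^{(2)}$, where
$$\sup_N\Big|\sum_{k<N}P^{(1)}_k\Big|\lesssim\frac r\omega=\frac{r^2}M,\qquad|P^{(2)}_k|\lesssim W.\tag{22}$$

The terms with $k<1/\omega$ total $O(r/\omega)$, and we put them in $P^{(1)}$. For the other terms,
$$g_k\cdot u_k=\frac{r^2w_k}{r/\sqrt2+\epsilon'}\left(\frac{1-\beta\cos\omega}{|e^{\mathrm i\omega}-\beta|^2}-\operatorname{Re}\frac{\beta^{k+1}e^{-\mathrm ik\omega}}{e^{\mathrm i\omega}-\beta}\right)+O(rs_k^2).$$
We have $|e^{\mathrm i\omega}-\beta|\gtrsim\omega$ and $1-\beta\cos\omega\le b+\omega^2/2\lesssim b$. So the first term in parentheses contributes $O(rw_kb/\omega^2)=O(rs_k^2)$.

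On this range of $k$, the sequence $w_k\beta^{k+1}$ is decreasing and at most $2\omega$. By Abel summation, the contribution of the second term has partial sums $O(r/\omega)$.

Finally, $rs_k^2\lesssim r/(k\omega)^2+W$, and $\sum_{k\ge1/\omega}r/(k\omega)^2\lesssim r/\omega$. This proves (22).

**The objective.** As in Toint (2023), we join the prescribed data by cubic Hermite interpolation. Given numbers $Q_k=O(Kn)$, define
$$\Phi_0=r^2,\qquad\Phi_{k+1}=\Phi_k-P_k+Q_k.$$
Let $\zeta(t)$ and $\Phi(t)$ be the piecewise cubic functions with
$$\zeta(k)=z_k,\quad\dot\zeta(k)=-u_k,\qquad\Phi(k)=\Phi_k,\quad\dot\Phi(k)=-P_k.$$
By (21), $|P_{k+1}-P_k|\lesssim r\omega\le Kn$. Consequently,
$$|\dot\zeta|\lesssim1,\qquad|\ddot\zeta|\lesssim\omega,\qquad|\dot\Phi|\lesssim r,\qquad|\ddot\Phi|\lesssim Kn.\tag{23}$$

Suppose that $|\Phi_k-r^2|\le r^2/4$ for $0\le k\le N$, where $N\le\infty$. Since $r\ge K$ is large, $\Phi\asymp r^2$ between the nodes as well. Put $R=\sqrt{2\Phi}$ and $y=S\sqrt n\,t$. Then (23) and $\omega/\sqrt n=K/r$ imply (8).

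Lemma 6 gives $F$ with $F(x_k)=\Phi_k$ and with the prescribed first two partial derivatives at $x_k$. The chain rule at $t=k$ reads
$$-P_k=-g_k\cdot u_k+nS\,\partial_3F(x_k).$$
So each of the other partial derivatives is $-W/n$. By induction, $x_0,\dots,x_N$ are the Adam iterates for $F$, and $f(x_k)\asymp r^2$ along them.

**Part 2.** If $n\le b^{-2}$, take $r$ at the lower end of (20), so that $r\asymp\Gamma$ and $W=Kn$. We may then choose $Q_k=P^{(2)}_k$. By (22), $|\Phi_k-r^2|\lesssim r^2/M$ for all $k$, so $N=\infty$ is allowed for large $K$.

If $n>b^{-2}$, take instead $r=W=Kn\asymp\Gamma$ and $\omega=0$. Then $u_k$ and $P_k$ are constant, and $P_k=O(Kn)$. With $Q_k=P_k$ we have $\Phi_k=r^2$ for all $k$, and (23) still holds. The same construction applies.

In both cases $f(x_k)\asymp\Gamma^2$, and the PL inequality gives $\|\nabla f(x_k)\|\gtrsim\Gamma$.

**Part 3.** In the present units, the hypothesis reads $\Gamma\le\sqrt\delta\le\kappa\sqrt d/b$. It forces $d\le b^{-2}$, and it lets us choose $r\asymp\sqrt\delta$ within (20). Take $Q_k=0$. By (22),
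$$|\Phi_k-r^2|\lesssim r^2/M+kW.$$
For large $K$ we may therefore take $N=\lfloor cr^2/W\rfloor$. Since
$$\frac{r^2}W=\frac{M^2}{b^2r}\asymp\frac{d\kappa^2}{b^2\sqrt\delta}=T(\delta),$$
this proves part 3. ∎
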